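# Rounding the Semidefinite Relaxation of Minimum-Energy Motion Planning Among Spherical Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graesdal, Amice, Parrilo, and Tedrake introduced a semidefinite relaxation for a point robot among spherical obstacles in $\mathbb R^n$ and characterized when it is tight. We determine, up to an absolute constant, how loose it can be over continuous trajectories. The answer depends on the *contact rank* $\Delta$, the largest number of linearly independent obstacle normals at a free point. For minimum-energy planning with $\Delta<n$, we give a randomized rounding that returns an exactly collision-free path, for any number of obstacles and any radii. We show that the worst-case ratio of the optimal cost to the relaxed cost lies between $\frac{\pi^2}{16}\frac{n}{n-\Delta}$ and $\frac72\frac{n}{n-\Delta}$, and that it tends to one as $\Delta/n\to0$. Unless P = NP, no polynomial-time algorithm improves on the order $n/(n-\Delta)$ by a factor $n^\varepsilon$ when the dimension is part of the input. Both assumptions are needed. For $\Delta=n$ the gap is infinite, and feasibility in variable dimension is PSPACE-complete. For acceleration, jerk, or snap costs, the gap is unbounded even for disjoint obstacles.

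## I. Introduction

A convex relaxation is most useful when it comes with a rounding procedure, which turns a relaxed solution into a feasible one of provably comparable cost. This is especially true in motion planning, where a loose relaxation returns a trajectory that passes through obstacles.

Graesdal et al. [1] studied the first-order semidefinite relaxation for a point robot among spherical obstacles. They showed that solving it amounts to planning with extra spatial dimensions, so it is tight exactly when those dimensions do not help. Their experiments contain both tight and loose instances, and their planner removes collisions with a cutting-plane heuristic. This leaves three questions. Can a loose solution be rounded with a guarantee? How large can the gap be? Could another efficient method do much better?

In this paper, we answer these questions for the minimum-energy cost. The relevant parameter is the contact rank $\Delta\le n$. Disjoint obstacles have $\Delta=1$, and $\Delta<n$ says that the free space has no corners. The results are as follows.

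| Setting | Worst-case gap | Complexity, with $n$ part of the input |
|---|---|---|
| Energy, $\Delta=o(n)$ | $1+O(\sqrt{\Delta/n})$ | |
| Energy, $\Delta<n$ | $\Theta\big(n/(n-\Delta)\big)$ | NP-hard to improve by $n^\varepsilon$ |
| Energy, $\Delta=n$ | infinite | feasibility is PSPACE-complete |
| Higher derivatives, $\Delta=1$ | unbounded | |

Our core contribution is the rounding. It replaces the extra dimension by one Gaussian direction in $\mathbb R^n$, corrects for the bias caused by the obstacles, and projects onto the free space. The projection can stretch a path without bound, but its Jacobian is a multiple of an orthogonal projector of rank at least $n-\Delta$. The stretch is therefore controlled by a trace, whose Gaussian average we can bound.

The main complementary result is the hardness of approximation. It shows that the growth of the gap as $\Delta$ approaches $n$ reflects the difficulty of the planning problem itself.

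## II. Related Works

El Khadir et al. [2] apply the moment hierarchy to piecewise-linear planning, and Mahajan et al. [3] solve first-order relaxations on embedded hardware. Kamm et al. [4] use multiplier certificates to establish global optimality for two robots, which corresponds to a single spherical obstacle. The closest work is [1], from which we take the relaxation and its geometric interpretation. To our knowledge, no approximation guarantee with exact collision avoidance has been given for this relaxation.

Gaussian rounding goes back to Goemans and Williamson [5]. For norm minimization outside $m$ concentric ellipsoids, Luo et al. [6] obtain a ratio $O(m^2)$. Such bounds do not apply to a trajectory, which has a continuum of constraints.

Detours around disjoint balls are a classical subject. Replacing chords by arcs lengthens a path by a factor of at most $\pi/2$. Fejes Tóth [7] showed that, for long paths through a packing with bounded radii, the relative detour vanishes as the dimension grows. We allow overlaps and arbitrary radii, and we compare with the relaxed cost.

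Our proof borrows three classical ideas: averaging a singular projection, as in Federer and Fleming [8]; lifting balls to half-spaces [9]; and Minty's parametrization of a monotone map [10].

Finally, motion planning is PSPACE-hard for robots with many degrees of freedom [11] and lies in PSPACE [12]. Shortest paths among polyhedra in $\mathbb R^3$ are NP-hard to compute exactly [13], but admit an approximation scheme [14]. Our PSPACE result is a short reduction from Boolean reconfiguration [15].

## III. Motion Planning and Its Relaxation

### A. Problem Statement

Let $n\ge2$, and consider $m\ge1$ open balls with centers $c_j\in\mathbb R^n$ and radii $r_j>0$. The free space is
$$F=\{x\in\mathbb R^n:\|x-c_j\|\ge r_j\text{ for all }j\}.$$
Given distinct $q_0,q_1\in F$, the minimum-energy problem is
$$c_{\rm P}^*=\inf\Big\{\int_0^1\|q'(s)\|^2ds:\ q(s)\in F,\ q(0)=q_0,\ q(1)=q_1\Big\},\tag{1}$$
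over all absolutely continuous curves. Thus $c_{\rm P}^*$ is the squared length of a shortest collision-free path. We consider other costs only in Theorem 5.

### B. The Relaxation

The relaxation of [1] writes each trajectory segment as $\Gamma b_d(s)$ in a polynomial basis $b_d$, and replaces $\Gamma^T\Gamma$ by a variable $X\succeq\Gamma^T\Gamma$. We normalize the total duration to one. Let $c_{\rm SDP}^*$ be the infimum of the relaxed cost over all degrees and numbers of segments. The *gap* is $c_{\rm P}^*/c_{\rm SDP}^*$.

We use one fact from [1, Section VI-A]. Factoring $X-\Gamma^T\Gamma=V^TV$ identifies feasible points of the relaxation with polynomial curves $(x(s),v(s))\in\mathbb R^{n+\rho}$ of the same cost. These curves avoid the balls of radii $r_j$ centered at $(c_j,0)$, and $v$ satisfies zero boundary conditions. Across segments, the continuity constraints make $x$ and $\|v\|$ continuous.

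Define the *lifted free space*
$$\hat F=\{(x,h)\in\mathbb R^n\times[0,\infty):\|x-c_j\|^2+h^2\ge r_j^2\text{ for all }j\}.$$

**Lemma 1.** *Let $L$ be the length of a shortest path in $\hat F$ from $(q_0,0)$ to $(q_1,0)$. Then $c_{\rm SDP}^*=L^2$, and the relaxation with $N+2$ line segments has cost at most $(1+2/N)^2L^2$. Moreover, $\|q_1-q_0\|\le L\le\frac\pi2\|q_1-q_0\|$.*

*Proof.* A feasible point gives a curve $(x,\|v\|)$ in $\hat F$ of no greater energy, so $c_{\rm SDP}^*\ge L^2$. For the other claims, we use
$$\|(1-\tau)a+\tau b-c\|^2=(1-\tau)\|a-c\|^2+\tau\|b-c\|^2-\tau(1-\tau)\|a-b\|^2.$$
Inscribe a polygon with $N$ sides of length at most $L/N$ in a shortest path. By the identity, it lies in $\hat F$ once raised by $L/(2N)$. Two vertical segments join it to the endpoints, which gives the cost bound. The identity also shows that the vertical semicircle over $[q_0,q_1]$ lies in $\hat F$. ∎

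### C. Contact Rank

The *contact rank* is
$$\Delta=\max_{p\in F}\ \dim\operatorname{span}\{p-c_j:\|p-c_j\|=r_j\}\in\{1,\dots,n\}.$$
If several normals at $p$ are independent, some direction enters all the corresponding balls. Hence $\Delta$ is at most the largest number of obstacles with a common point. It can be much smaller. For example, a pole made of any number of overlapping balls with collinear centers has $\Delta\le2$, and so does a forest of such poles that do not touch.

## IV. Projecting onto the Free Space

Although $F$ is nonconvex, we show that for $\Delta<n$, almost every point can be projected onto it by convex optimization. We first transfer the rank bound to the lifted space.

**Lemma 2.** *Let $\Delta<n$ and $(x,h)\in\hat F$ with $h>0$. If the constraints $j\in J$ are active at $(x,h)$ and their centers are affinely independent, then $|J|\le\Delta$.*

*Proof.* With $w=\|x\|^2+h^2$, the constraints define a polyhedron
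$$\mathcal Q=\{(x,w):w-2c_j^Tx+\|c_j\|^2\ge r_j^2\text{ for all }j\}.$$
Let $\mathcal U=\{(x,w):w>\|x\|^2\}$. The face $G$ of $\mathcal Q$ on which $J$ is active meets $\mathcal U$.

Suppose first that $G\not\subset\mathcal U$. By convexity, $G$ contains a point $(p,\|p\|^2)$, so $p\in F$ lies on every sphere in $J$. If $p=\sum_J\alpha_jc_j$ with $\sum_J\alpha_j=1$, then
$$0=\sum_J\alpha_j\big(\|x-c_j\|^2+h^2-\|p-c_j\|^2\big)=\|x-p\|^2+h^2,$$
which is impossible. The vectors $p-c_j$ are therefore independent, and $|J|\le\Delta$.

Suppose instead that $G\subset\mathcal U$. Since $\mathcal U$ contains no line, $\mathcal Q$ has a vertex in $\mathcal U$. The edges of $\mathcal Q$, including the unbounded ones, form a connected set whose convex hull is $\mathcal Q$. Since $F\ne\emptyset$, we have $\mathcal Q\not\subset\mathcal U$, so some edge has points both inside and outside $\mathcal U$. That edge is cut out by $n$ constraints with affinely independent centers. The first case gives $n\le\Delta$, a contradiction. ∎

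For $y\in\mathbb R^n$, consider
$$\min_{(x,h)\in\hat F}\ \|x-y\|^2+h^2.\tag{2}$$
In the variables $(x,w)$, this is a second-order cone program. Let $\mathcal M$ be the union of the affine hulls of all sets of at most $\Delta$ centers. It has dimension at most $\Delta-1$.

**Lemma 3.** *Let $\Delta<n$. For $y\notin\mathcal M$, the unique minimizer of (2) is $(\Pi(y),0)$, where $\Pi(y)$ is the point of $F$ nearest to $y$. The map $\Pi$ is locally Lipschitz off $\mathcal M$. For almost every $y$, there are $\kappa\ge1$ and an orthogonal projector $P$ such that*
$$D\Pi(y)=\kappa P,\qquad\operatorname{rank}P\ge n-\Delta,\tag{3}$$
*and, for all $(x,h)\in\hat F$,*
$$\|\Pi(y)-x\|^2+h^2\le\kappa\big(\|y-x\|^2+h^2-\|\Pi(y)-y\|^2\big).\tag{4}$$

*Proof.* Let $(p,h_p)$ minimize (2). Slater's condition holds, and the KKT conditions express $y$ as a convex combination
$$y=\lambda_0p+\sum_j\lambda_jc_j.\tag{5}$$
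Only active centers appear, and $\lambda_0>0$ requires $h_p=0$.

We can arrange $\lambda_0>0$. If $\lambda_0=0$, Carathéodory's theorem places $y$ in the relative interior of a simplex of active centers. Since $y\notin\mathcal M$, this simplex has more than $\Delta$ vertices. Lemma 2 gives $h_p=0$, and the definition of $\Delta$ forces $p$ into the affine hull of the simplex. We can then give $p$ a small positive weight.

Among the nonnegative solutions of $y-p=\sum_j\lambda_j(c_j-p)$ on the active centers, take a basic solution minimizing $\sum_j\lambda_j$. Then $\lambda_0>0$, and the support $J$ has independent normals, so $|J|\le\Delta$. Expanding squares with (5) gives
$$\|x-y\|^2+h^2-\|p-y\|^2=\lambda_0\big(\|x-p\|^2+h^2\big)+\sum_J\lambda_j\big(\|x-c_j\|^2+h^2-r_j^2\big).$$
This proves uniqueness, and it proves (4) with $\kappa=1/\lambda_0$.

If $J=\emptyset$, then $p=\Pi_\emptyset(y):=y$. Otherwise, let $W_J$ be the orthogonal projector whose kernel is spanned by the differences of the centers in $J$. It has rank $n-|J|+1$. The spheres in $J$ meet in a sphere of radius $\rho_J>0$ in $o_J+\operatorname{range}W_J$, whose center $o_J$ lies in the affine hull of their centers. By (5), $W_J(y-o_J)=\lambda_0(p-o_J)$. Hence
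$$p=\Pi_J(y):=o_J+\rho_J\frac{W_J(y-o_J)}{\|W_J(y-o_J)\|}.$$
The derivative $D\Pi_J(y)$ is $1/\lambda_0$ times an orthogonal projector of rank $n-|J|$.

Off $\mathcal M$, uniqueness makes $\Pi$ continuous. It is thus a continuous selection from finitely many smooth maps $\Pi_J$, and so is locally Lipschitz. Finally, $D\Pi=D\Pi_J$ almost everywhere on $\{\Pi=\Pi_J\}$, which gives (3). ∎

## V. Rounding the Relaxation

Let $g\sim\mathcal N(0,I_n/n)$, so that $\mathbb E\|g\|^2=1$. A lifted point $z=(x,h)\in\hat F$ describes a random point $x+hg$ that satisfies every squared-distance constraint in expectation. Projection makes this point feasible, but changes its mean and spread. We compensate for half of the change in advance.

For $\zeta=(\xi,\eta)\in\mathbb R^n\times\mathbb R$, define
$$\mathcal D(\zeta)=\mathbb E\operatorname{dist}(\xi+\eta g,F)^2,\qquad\Psi(\zeta)=\tfrac12\big(\|\zeta\|^2-\mathcal D(\zeta)\big).$$
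We have $\Psi(\zeta)=\mathbb E\,\psi(\xi+\eta g)$, where $\psi(y)=\max_{p\in F}(y^Tp-\frac12\|p\|^2)$. Hence $\Psi$ is convex, and it is smooth for $\eta\neq0$. For $\Delta<n$, we also have $\nabla\psi=\Pi$ off $\mathcal M$. The *corrected point* is
$$\tilde z=(\tilde x,\tilde h)=\arg\min_\zeta\ 2\|\zeta-z\|^2-\mathcal D(\zeta).\tag{6}$$
This problem is strongly convex. Its solution is the proximal point of $\Psi$ at $2z$, so it is 2-Lipschitz in $z$.

To round a lifted curve $z(s)$, we draw a single $g$ and return
$$q(s)=\Pi\big(\tilde x(s)+\tilde h(s)\,g\big),\tag{7}$$
where $\Pi$ is the identity on $F$. Both steps are convex problems, and neither requires the value of $\Delta$. We analyze the procedure with both solved exactly.

The key estimate is that the expected stretch at a corrected point is bounded. Let
$$\theta=1+\min\big\{5/2,\ 3\sqrt{\Delta/n}\big\}.$$

**Lemma 4.** *Let $\Delta<n$ and $z=(x,h)\in\hat F$. If $h=0$, then $\tilde z=z$. If $h>0$, then $\tilde h>0$ and*
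$$\mathbb E\,\kappa(\tilde x+\tilde hg)\le\theta\,\frac{n}{n-\Delta}.$$

This lemma and the theorems below are proved in the Appendix.

## VI. Theoretical Results

We first bound the gap and show that the bound has the right order. We then compare with arbitrary polynomial-time algorithms. Finally, we show that neither assumption can be dropped.

### A. How Loose Can the Relaxation Be?

Our first result applies to any feasible point of the relaxation, whether optimal or not. It assumes $h>0$ between the endpoints, which can be arranged by raising the curve at arbitrarily small cost.

**Theorem 1.** *Let $\Delta<n$. Let $z=(x,h)$ be a Lipschitz curve in $\hat F$ from $(q_0,0)$ to $(q_1,0)$, with $h>0$ on $(0,1)$. With probability one, (7) is a continuous collision-free path from $q_0$ to $q_1$, and*
$$\mathbb E\operatorname{length}(q)\le\sqrt{\theta\,\frac{n}{n-\Delta}}\ \operatorname{length}(z).$$
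*Consequently,*
$$c_{\rm SDP}^*\le c_{\rm P}^*\le\theta\,\frac{n}{n-\Delta}\,c_{\rm SDP}^*.$$

The gap therefore tends to one as $\Delta/n\to0$, uniformly over the number, sizes, and positions of the obstacles. The straight-line lower bound has no such property, since a single ball makes it loose by a factor $\pi^2/4$ in every dimension. For disjoint balls, Theorem 1 improves on the elementary gap bound $\pi^2/4$ once $n\ge8$.

The next result shows that Theorem 1 is sharp up to an absolute constant.

**Theorem 2.** *For every $1\le\Delta<n$, the supremum of the gap over instances in $\mathbb R^n$ with contact rank at most $\Delta$ is at least $\frac{\pi^2}{16}\frac{n}{n-\Delta}$. This holds even for congruent balls.*

Together with Lemma 1, these theorems give a purely geometric statement.

**Corollary 1.** *If finitely many open balls in $\mathbb R^n$ have contact rank $\Delta<n$, then any two free points at distance $d$ are joined by a free path of length at most $3d\sqrt{n/(n-\Delta)}$. This order is optimal.*

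### B. Can Another Method Do Better?

For complexity statements, the input consists of $n$ and of rational centers, squared radii, and endpoints. On instances with $\Delta\le n-f$, the gap is at most $\frac72n/f$. No efficient method does much better.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and a polynomial-time computable integer function $f$ with $1\le f(n)\le n^{1-\varepsilon}$. It is NP-hard to approximate $c_{\rm P}^*$ within a factor $n^{1-\varepsilon}/f(n)$ on instances with $\Delta\le n-f(n)$.*

In particular, without corners the gap is at most $\frac72n$, while a factor $n^{1-\varepsilon}$ is NP-hard. The theorem covers every higher-order relaxation that can be solved in polynomial time.

### C. Corners and Higher Derivatives

By Lemma 1, the relaxation is always feasible. Once corners are allowed, the original problem need not be.

**Theorem 4.** *For every $n\ge2$, there are instances with $\Delta=n$ and infinite gap. With $n$ part of the input and no restriction on $\Delta$, deciding whether (1) is feasible is PSPACE-complete.*

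For higher derivatives, even disjointness does not bound the gap.

**Theorem 5.** *Fix $n\ge2$ and $k\ge2$. Consider the cost $\int_0^1\|q^{(k)}\|^2ds$, with derivatives up to order $k-1$ prescribed at both endpoints. The gap is unbounded over instances with $2n-2$ disjoint congruent balls, even for the relaxation with one segment of degree $2k$.*

## VII. Conclusion

For minimum-energy planning among spherical obstacles without corners, the first-order relaxation can always be rounded. Its worst-case gap has order $n/(n-\Delta)$, and unless P = NP, no polynomial-time method improves on this by a factor $n^\varepsilon$.

Several questions remain. We do not know whether the rate $\sqrt{\Delta/n}$ is sharp, or what the exact gaps are in $\mathbb R^2$ and $\mathbb R^3$. The rounded curve is generally not polynomial, and we have not analyzed a finite-precision implementation. It would also be valuable to find natural assumptions under which minimum-snap solutions can be rounded.

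## Appendix

### A. Proofs for the Rounding

We first record a consequence of convexity. The second differences of $\psi$ are nonnegative, so Fatou's lemma gives, for $\tilde h>0$, $y=\tilde x+\tilde hg$, and any direction $u=(\xi,\eta)$,
$$\mathbb E\big[(\xi+\eta g)^TD\Pi(y)(\xi+\eta g)\big]\le u^T\nabla^2\Psi(\tilde z)\,u.\tag{8}$$

*Proof of Lemma 4.* We start by locating $\tilde z$. Since $\mathbb E\|\xi+\eta g\|^2=\|\xi\|^2+\eta^2$, the function $\sqrt{\mathcal D}$ is 1-Lipschitz. Moving $\tilde z$ toward $z$ cannot improve (6), and hence
$$4\|\tilde z-z\|^2\le\mathcal D(\tilde z).\tag{9}$$
By (4) and continuity, $\operatorname{dist}(y,F)^2\le\|y-x\|^2+h^2$ for every $y$. With $a=\|\tilde x-x\|$, this gives $\mathcal D(\tilde z)\le a^2+\tilde h^2+h^2$. Combining with (9),
$$3a^2+3\tilde h^2+3h^2\le8h\tilde h.$$
If $h=0$, then $\tilde z=z$. If $h>0$, then $\tilde h>0$ and $h/\tilde h\le(4+\sqrt7)/3<9/4$.

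Now assume $h>0$, and rescale the instance so that $\tilde h=1$. This leaves $\kappa$ unchanged. Write $y=\tilde x+g$, $p=\Pi(y)$, and
$$t=\partial_\eta\Psi(\tilde z)=\mathbb E[p^Tg].$$
The optimality condition for (6) is
$$\tilde z+\nabla\Psi(\tilde z)=2z,\tag{10}$$
so $t=2h-1<7/2$. Gaussian convolution satisfies the heat equation, which here reads $\operatorname{tr}\nabla_\xi^2\Psi=(n/\eta)\,\partial_\eta\Psi$. By (3) and (8),
$$(n-\Delta)\,\mathbb E\kappa\le\mathbb E\operatorname{tr}D\Pi(y)\le nt.\tag{11}$$
In particular, $t>0$. It remains to show that $t\le1+3\sqrt{\Delta/n}$.

Set
$$B=\|y-x\|^2+h^2-\|p-y\|^2\ge0,\qquad A=1+h^2-(t-1)^2.$$
By (9), $\mathbb E\|p-y\|^2\ge4a^2+(t-1)^2$. We also have $\mathbb E\|g\|^4=1+2/n$ and
$$\mathbb E\big[\|p-y\|^2\|g\|^2\big]\ge\big(\mathbb E[(p-y)^Tg]\big)^2=(t-1)^2.$$
It follows that
$$\mathbb EB\le A-3a^2,\qquad\mathbb E\big[B\|g\|^2\big]\le A+a^2+2/n.$$
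By Cauchy–Schwarz and (4),
$$t\,(p-x)^Tg+h^2\le\sqrt{\kappa B}\,\sqrt{t^2\|g\|^2+h^2}.$$
Taking expectations and applying Cauchy–Schwarz again,
$$(t^2+h^2)^2\le\mathbb E\kappa\cdot\big[t^2(A+a^2+2/n)+h^2(A-3a^2)\big].$$
Since $h=(1+t)/2$ and $0<t<7/2$, we have $t^2\le3h^2$. The bracket is thus at most $(t^2+h^2)(A+2/n)$, and (11) yields
$$(1-\Delta/n)(t^2+h^2)\le tA+2t/n.$$
A direct computation gives $t^2+h^2-tA=(t-1)^2(1+3t)/4$. Using $\Delta\ge1$, we obtain
$$(t-1)^2(1+3t)\le\frac\Delta n\,(5t^2+10t+1)\le\frac{9\Delta}{n}\,(1+3t),$$
where the last step holds for $0\le t\le7/2$. Hence $t\le\theta$, and (11) completes the proof. ∎

*Proof of Theorem 1.* Let $y(s)=\tilde x(s)+\tilde h(s)g$. By Lemma 4, this Lipschitz curve joins $q_0$ to $q_1$, and $\tilde h>0$ on $(0,1)$. It meets $\mathcal M$ at an interior time only if
$$g\in\big\{(\mu-\tilde x(s))/\tilde h(s):\mu\in\mathcal M,\ 0<s<1\big\}.$$
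This is a locally Lipschitz image of a set of dimension at most $\Delta<n$, so it has probability zero. By Lemma 3, $q=\Pi\circ y$ is almost surely locally Lipschitz on $(0,1)$. It is continuous at the endpoints because $\|\Pi(y)-q_i\|\le2\|y-q_i\|$. Thus $\operatorname{length}(q)=\int_0^1\|q'\|\,ds$.

For almost every $(s,g)$, (3) gives $q'=\kappa Py'$, and therefore
$$\|q'\|^2=\kappa\;y'^TD\Pi(y)\,y'.$$
Let $H=\nabla^2\Psi(\tilde z(s))$. Cauchy–Schwarz and (8) give
$$(\mathbb E\|q'\|)^2\le\mathbb E\kappa\cdot\tilde z'^TH\tilde z'.$$
Differentiating (10), we get $\tilde z'+H\tilde z'=2z'$, so
$$\tilde z'^TH\tilde z'\le\tfrac14\|\tilde z'+H\tilde z'\|^2=\|z'\|^2.$$
Applying Lemma 4 and integrating over $s$ proves the length bound.

For the cost bound, take a shortest lifted path and add $\epsilon\min\{s,1-s\}$ to its height. Some outcome of the rounding has length at most the expectation. Traverse it at constant speed, let $\epsilon\to0$, and apply Lemma 1. The inequality $c_{\rm SDP}^*\le c_{\rm P}^*$ follows from $F\times\{0\}\subset\hat F$. ∎

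### B. Proofs for the Gap Examples

*Proof of Theorem 2.* Place balls of radius $\sqrt\Delta/2$ at the integer points of a large box. The balls touching a free point are those with the nearest centers, and these centers form a product of sets of size one or two. Suppose $i$ factors have size two. Each contributes $1/4$ to the squared distance, so $i\le\Delta$. The normals span those $i$ coordinate directions and one further vector, which vanishes if $i=\Delta$. The contact rank is therefore at most $\Delta$.

Let $q_0=(\frac12,\dots,\frac12)$ and $q_1=q_0+(M,\dots,M)$ for a positive integer $M$. Passing over the balls shows that $c_{\rm SDP}^*\le(M\sqrt n+\sqrt\Delta)^2$.

Let $\omega(\tau)=\sqrt{1/4-\operatorname{dist}(\tau,\mathbb Z)^2}$, whose integral over one period is $\pi/8$. Every free point $x$ in the box satisfies $\sum_i\omega(x_i)^2\le(n-\Delta)/4$. For a free path $x(s)$ from $q_0$ to $q_1$ in the box,
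$$\frac{\pi nM}{8}\le\int_0^1\sum_i\omega(x_i)|x_i'|\,ds\le\frac{\sqrt{n-\Delta}}2\operatorname{length}(x).$$
If the box is large enough, paths that leave it obey the same length bound. Hence $c_{\rm P}^*\ge\pi^2n^2M^2/(16(n-\Delta))$. Let $M\to\infty$. ∎

*Proof of Theorem 5.* Take the boundary conditions of the line $se_1$. Let $\nu_1,\dots,\nu_{2n-2}$ enumerate $\pm e_2,\dots,\pm e_n$. For small $r$, place disjoint balls of radius $r$ at
$$c_i=(\tfrac12+3ri)\,e_1+(r-r^2)\,\nu_i.$$
For a constant $C$, the lifted curve $(se_1,\ Cr^{3/2}s^k(1-s)^k)$ is feasible, so the relaxed cost is $O(r^3)$.

Suppose feasible curves $q$ of cost $O(r^3)$ existed as $r\to0$. Since $k\ge2$, the difference $q(s)-se_1$ is then $O(r^{3/2})$ in $C^1$. Let $s_i$ be the time at which the first coordinate equals $\frac12+3ri$. These times differ by $O(r)$. The components of the points $q(s_i)$ orthogonal to $e_1$ therefore equal $w+O(r^{5/2})$, for a single vector $w=O(r^{3/2})$.

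Choose $i$ with $w^T\nu_i\ge\|w\|/\sqrt n$. For small $r$, this gives $\|w-(r-r^2)\nu_i\|\le r-r^2$. Hence $\|q(s_i)-c_i\|\le r-r^2+O(r^{5/2})<r$, a collision. ∎

### C. Proofs for the Hardness Results

Both reductions construct the free space as the intersection of a sphere with a polytope.

**Lemma 5.** *Let $\mathcal S\subset\mathbb R^{n+1}$ be the sphere of rational radius $R$ about the origin, and let $\mathcal P$ be a polytope given by rational inequalities. Let $o\in\mathcal S$ be a rational point that satisfies them strictly. In polynomial time, one can construct balls in $\mathbb R^n$ and a rational conformal bijection from $(\mathcal S\cap\mathcal P)\setminus\{o\}$ to their free space. It scales lengths at $\xi$ by $R^2/\|\xi-o\|^2\ge1/4$. If $\mathcal S$ misses every face of $\mathcal P$ of dimension at most $f$, then $\Delta\le n-f$.*

*Proof.* Apply a rational reflection taking $o$ to $Re_{n+1}$, followed by inversion in the sphere of radius $R$ about that point. This maps $\mathcal S\setminus\{o\}$ to a horizontal hyperplane, with the stated scale factor. Each inequality removes an open cap, possibly empty, whose closure misses $o$. Every nonempty cap becomes an open ball with rational center and squared radius.

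By conformality, $i$ independent obstacle normals at a free point give $i$ independent active constraints of $\mathcal P$. The point then lies on a face of dimension at most $n+1-i$, so $n+1-i\ge f+1$. ∎

*Proof of Theorem 3.* We reduce from 3-SAT, with three distinct variables per clause. The idea is to build memory cells that each have a size and a sign. The size can be changed along a short path, but the sign can be changed along a short path only while the size is small.

*Construction.* Use one cell for each variable $a$, one for each clause $C$, and a final cell $Z$. By adding unused variables, assume that the number $b$ of cells is a large perfect square. Set
$$K=b^{\lceil5/\varepsilon\rceil},\qquad n+1=b(2K+1),\qquad f=f(n).$$
Then $n^\varepsilon\ge b^5$ and $n\le3bK$, so $bf/K\le3/b^3$.

Choose a rational concave piecewise-linear function $\varphi\ge1$ on $[0,1]$, with polynomially many pieces, such that
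$$4-2U^2-1/K\le\varphi(U)^2\le4-2U^2.$$
Each cell has coordinates $(U,y,v)\in\mathbb R\times\mathbb R^K\times\mathbb R^K$, subject to
$$0\le U\le1,\qquad|y_i|\le U/\sqrt K,\qquad|v_i|\le\varphi(U)/\sqrt K.\tag{12}$$
Its squared norm is at most $4-(U^2-\|y\|^2)\le4$. Write $Y=\sum_iy_i/\sqrt K\in[-U,U]$. The polytope $\mathcal P$ is defined by (12) and by the following constraints, for all variables $a$ and clauses $C$:
$$4U_C+\sum_{a'\in C}\pm Y_{a'}\ge\tfrac12,\qquad8U_a\ge1+Y_C,\qquad2U_Z\ge1-Y_C.\tag{13}$$
The signs in the sum are those of the literals.

Choose positive rationals $w_0,w_1$ with $w_0^2-w_1^2=2$ and $8f/K\le4-w_0^2\le16f/K$, using the rational parametrization of the hyperbola. Let $\mathcal S$ have radius $R=\sqrt b\,w_0$, and put $\delta=4b-R^2\le16bf/K$. For large $b$, we have $\delta\le10^{-4}$.

A cell is in the *standard state* with size $U$ and sign $\pm$ if all $y_i=\pm U/\sqrt K$ and all $v_i=\sqrt{w_0^2-2U^2}/\sqrt K$. Standard states satisfy (12), and a point whose cells are all standard lies on $\mathcal S$. At the start, variable cells have size $0$, and all other cells have size $1$ and sign $-$. The goal differs only in the sign of $Z$. Both points are rational.

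To choose $o$, give every cell $U=0.99$, $y_i=(1-1/K)U/\sqrt K$, and equal negative $v_i$ that make its squared norm $w_0^2$. All inequalities then hold with inverse-polynomial margin. Let $o$ be a nearby rational point of $\mathcal S$, and apply Lemma 5.

*Contact rank.* Consider a point on a face of dimension at most $f$. In each cell, at most $f$ of the $v_i$ lie strictly within their bounds, since each such coordinate is a free direction. At most $f+1$ of the $y_i$ do, since (13) involves only their sum. Each cell therefore has squared norm at least
$$4-\frac{1+4f+(f+1)}K\ge4-\frac{7f}K>w_0^2.$$
The point is not on $\mathcal S$, and hence $\Delta\le n-f$.

*Satisfiable formulas.* Move through standard states as follows.

1. Grow each variable cell to size $1/4$, with the sign given by a satisfying assignment.
2. For each clause, grow the cell of a true literal to size $1$. Shrink the clause cell to $0$, regrow it to $1$ with sign $+$, and return the variable cell to size $1/4$.
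3. Shrink $Z$ to $0$ and regrow it to $1$ with sign $+$.
4. Undo steps 2 and 1.

The constraints (13) hold throughout. In particular, while a clause cell changes, its sum of literals is at least $1-\frac14-\frac14$. There are $O(b)$ moves, each of length $O(1)$. The $v$ coordinates keep the path at distance at least $\sqrt b\ge R/2$ from $o$. By Lemma 5, $c_{\rm P}^*=O(b^2)$.

*Unsatisfiable formulas.* Suppose a path $\xi(s)$ in $\mathcal S\cap\mathcal P$ from the start to the goal has length $L\le10^{-4}/\sqrt\delta$. We show that the formula is satisfiable.

Fix a cell and a time interval on which $U\ge1/16$. Let $\eta_i=\sqrt K\,y_i/U\in[-1,1]$ and $\sigma=Y/U=\operatorname{avg}_i\eta_i$. On $\mathcal S\cap\mathcal P$ we have $U^2-\|y\|^2\le\delta$, so $\operatorname{avg}_i(1-\eta_i^2)\le256\delta$. The function $G=\operatorname{avg}_i(3\eta_i-\eta_i^3)/2$ therefore satisfies $|G-\sigma|\le128\delta$. By Cauchy–Schwarz,
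$$|G'|\le\tfrac32\sqrt{256\delta}\ \|(y/U)'\|\le768\sqrt\delta\,\|\xi'\|.$$
Thus, *on any interval where $U\ge1/16$, the value of $\sigma$ changes by at most $256\delta+768\sqrt\delta L<1/6$.*

Since $\sigma_Z$ goes from $-1$ to $1$, there is a time $s_1$ with $U_Z<1/16$. By (13), every clause then has $Y_C>7/8$, and every variable has $U_a>1/16$. Let $s_0<s_1$ be the last earlier time at which some $U_a\le1/16$. At $s_0$, (13) gives $Y_C\le-1/2$ for every clause.

Each $\sigma_C$ therefore differs by more than $1$ between $s_0$ and $s_1$, so $U_C<1/16$ at some time in between. At that time, (13) shows that some literal of $C$ has $\pm Y_a>1/12$, and hence $\pm\sigma_a>1/12$. Select this literal. All variable cells have size at least $1/16$ on $[s_0,s_1]$, so no variable is selected with both signs. The selected literals satisfy the formula.

For an unsatisfiable formula, Lemma 5 thus gives $c_{\rm P}^*=\Omega(1/\delta)=\Omega(K/(bf))$. The ratio between the two cases is
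$$\Omega\Big(\frac{K}{b^3f}\Big)=\Omega\Big(\frac{n}{b^4f}\Big)=\Omega\Big(b\,\frac{n^{1-\varepsilon}}f\Big),$$
which exceeds $n^{1-\varepsilon}/f$ for large $b$. ∎

*Proof of Theorem 4.* Cover a sphere separating $q_0$ from $q_1$ by finitely many small balls. Then $c_{\rm P}^*=\infty$, while $c_{\rm SDP}^*$ is finite. Theorem 1 forces $\Delta=n$.

Deciding whether two points of a semialgebraic set are connected is in PSPACE [12]. For hardness, we use the following PSPACE-complete problem [15]: given a 3-CNF formula and two satisfying assignments, decide whether single-variable flips connect them through satisfying assignments. By padding, assume that each clause has three distinct variables and that the number $N\ge4$ of variables is a perfect square. Set
$$\mathcal P=\Big\{\xi\in[-1,1]^N:\sum_{a\in C}\pm\xi_a\ge-1\text{ for all clauses }C\Big\},$$
and choose a rational $R$ with $N-2<R^2<N-1$. The start and goal are the two sign vectors scaled by $R/\sqrt N$. They lie in the interior of $\mathcal P$, because the origin does.

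A cube edge between satisfying assignments lies in $\mathcal P$ and outside $\mathcal S$. Radial projection therefore turns a sequence of flips into a path in $\mathcal S\cap\mathcal P$.

Conversely, suppose $\xi\in\mathcal P$ lies in the closed orthant of an assignment that violates $C$. Then $\sum_{a\in C}|\xi_a|\le1$, so $\|\xi\|^2\le N-2<R^2$. A path in $\mathcal S\cap\mathcal P$ thus meets only orthants of satisfying assignments. The orthants containing any one point are connected by single flips, so the path yields a sequence of flips.

Finally, apply Lemma 5 with a rational $o\in\mathcal S\cap\operatorname{int}\mathcal P$ close to the start and distinct from both endpoints. Removing $o$ does not affect connectivity, since $\mathcal S$ has dimension at least two. ∎
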